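# A Sharp Condition for Quadratic Convergence of the Gauss-Newton-MBFGS Method under a Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gauss-Newton-MBFGS method takes a Gauss-Newton step only after the objective has decreased by a fixed fraction. Otherwise it makes a structured BFGS update with a shift of size $\|\nabla f\|^\alpha$. We ask whether this test recognizes a zero residual when the zeros are not isolated. We assume that the level set is bounded, the Jacobian is locally Lipschitz continuous, the residuals tend to zero, and a local error bound holds at the accumulation points. The method is used with its Levenberg-Marquardt safeguard and an Armijo constant below $1/2$.

If $\alpha<1$, we prove that the test is eventually always passed and that the iterates converge quadratically. If $\alpha=1$, the residuals converge R-linearly, and an example shows that they need not converge faster. For every $\alpha>1$, we construct a run that never passes the test and converges sublinearly to a zero at which the Jacobian has full row rank. Its residuals are twice continuously differentiable, and infinitely differentiable if $\alpha\ge2$.

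**Keywords:** least squares problems, hybrid method, structured MBFGS method, local error bound, quadratic convergence

## 1. Introduction

Let $R:\mathbb R^n\to\mathbb R^m$ have a locally Lipschitz continuous Jacobian $J$. We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|R(x)\|^2. \tag{1.1}$$

We write $g=J^TR$ for the gradient of $f$ and $X^*$ for the set of zeros of $R$. A subscript $k$ denotes evaluation at the iterate $x_k$, and $s_k=x_{k+1}-x_k$.

Hybrid methods for (1.1) go back to Al-Baali and Fletcher [1] and Fletcher and Xu [6]; see [8] for a later account. They aim to behave like the Gauss-Newton method when the residual at the solution is zero, and like a quasi-Newton method otherwise. The rule in [6] selects the Gauss-Newton matrix when

$$\frac{f_k-f_{k+1}}{f_k}\ge\epsilon. \tag{1.2}$$

Wang, Li and Qi [13] combined this rule with the modified BFGS (MBFGS) update of Li and Fukushima [7]. When (1.2) fails, their method applies the BFGS formula with

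$$y_k=\hat y_k+t_ks_k,\qquad \hat y_k=J_{k+1}^TJ_{k+1}s_k+(J_{k+1}-J_k)^TR_{k+1}, \tag{1.3}$$

where

$$t_k=C\|g_{k+1}\|^\alpha+\max\Big\{-\frac{\hat y_k^Ts_k}{\|s_k\|^2},\,0\Big\}. \tag{1.4}$$

They proved that $\liminf\|g_k\|=0$. For iterates converging to a solution where the Hessian is positive definite and Hölder continuous, they obtained a superlinear rate, and a quadratic rate if the residual vanishes. These results allow any $\alpha>0$. Their experiments use $\alpha=2$ once $\|g_{k+1}\|\le1$.

A positive definite Hessian rules out nonisolated zeros, and it rules out all zero residual problems with $m<n$. The usual substitute is the local error bound

$$\|R(x)\|\ge\mu\operatorname{dist}(x,X^*)\quad\text{for all $x$ near }x^*\in X^*, \tag{1.5}$$

where $\mu>0$. Under (1.5), the Levenberg-Marquardt method converges quadratically [5, 14], as do related regularized methods [2]. A Levenberg-Marquardt safeguard for nearly singular Gauss-Newton matrices is in fact suggested in [13]. It is therefore natural to ask whether the hybrid method also converges quadratically under (1.5).

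The difficulty is that the method can leave its quasi-Newton phase only if a quasi-Newton step satisfies (1.2). In [13] this is deduced from superlinear convergence, whose proof uses the nonsingular Hessian. The other local analyses of such hybrids known to us, including [6, 15], also assume nonsingularity. Without that assumption, the closest result we know is due to Ding, Jin, Yang and Zhou [4]. They prove linear convergence of BFGS with Wolfe searches on convex functions satisfying the Polyak-Łojasiewicz inequality. However, $f$ is not convex near a curved set of zeros, and a linear rate does not imply that (1.2) ever holds for a prescribed $\epsilon$.

In this paper, we show that the answer depends on $\alpha$. Suppose that the level set is bounded, that the Armijo constant is below $1/2$, and that the accumulation points are zeros satisfying (1.5). Then the safeguarded method behaves as follows.

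- If $\alpha<1$, then (1.2) holds for all large $k$, and the whole sequence converges Q-quadratically (Theorem 3.1).
- If $\alpha=1$, then $\|R_k\|\to0$ R-linearly (Theorem 2.1). The test may fail at every iteration, and the rate may be exactly linear (Theorem 4.1).
- If $\alpha>1$, then the test may fail at every iteration with $\|R_{k+1}\|/\|R_k\|\to1$. This occurs for $C^2$ residuals, and for $C^\infty$ residuals if $\alpha\ge2$ (Theorem 4.1).

The positive results hold for every $\epsilon\in(0,1)$ and every positive definite initial matrix. They assume neither convergence of the iterates nor bounds on the quasi-Newton matrices.

The trace and determinant estimates below follow Powell [10] and Byrd and Nocedal [3]. The potential in Lemma 3.2 is, up to a constant, the S-divergence [12]; other log-determinant potentials for quasi-Newton methods appear in [11]. Our examples use Mascarenhas's representation of a BFGS matrix by future gradients [9]. The main new step is Lemma 3.1, which shows that the shift has a negligible effect on the curvature $y_k^Ts_k$ at almost all iterations.

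Section 2 states the algorithm and proves linear convergence for $\alpha\le1$. Section 3 proves quadratic convergence for $\alpha<1$. Section 4 gives the examples for $\alpha\ge1$.

## 2. The Algorithm and Its Linear Convergence

The following is Algorithm 1 of [13], with the safeguard from the remark that follows it there. We call a matrix nearly singular if its smallest eigenvalue is below a fixed number $\nu$.

**Algorithm 1 (Gauss-Newton-MBFGS Method)**

**Step 0** Choose $\sigma\in(0,1/2)$, $\rho,\epsilon\in(0,1)$, $\gamma\in[1,2]$ and $\alpha,\beta,\nu,C>0$. Choose $x_0$ and a symmetric positive definite $B_0$. Set $k=0$.

**Step 1** If $g_k=0$, stop. Otherwise set $p_k=-B_k^{-1}g_k$.

**Step 2** Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ such that

$$f(x_k+\lambda p_k)\le f_k+\sigma\lambda g_k^Tp_k. \tag{2.1}$$

Set $x_{k+1}=x_k+\lambda_kp_k$.

**Step 3** If (1.2) holds, set $B_{k+1}=J_{k+1}^TJ_{k+1}+\zeta_kI$. Here $\zeta_k=\beta\|R_{k+1}\|^\gamma$ if $J_{k+1}^TJ_{k+1}$ is nearly singular, and $\zeta_k=0$ otherwise. If (1.2) fails, take $y_k$ from (1.3)–(1.4) and set

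$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.2}$$

**Step 4** Increase $k$ by one and return to Step 1.

We consider runs with $g_k\ne0$ for all $k$. All $B_k$ are then positive definite, and $e_k=\|R_k\|$ is strictly decreasing. Let $K$ be the set of indices satisfying (1.2).

**Assumption A**

(1) The level set $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded, and $e_k\to0$.

(2) The error bound (1.5) holds at every accumulation point of $\{x_k\}$.

Let $L$ be both a bound and a Lipschitz constant for $J$ on a ball containing all points within distance $1$ of $\Omega$. We write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$.

The first two lemmas are standard in Levenberg-Marquardt theory [5, 14]. We include short proofs of the versions we need.

**Lemma 2.1** *Under Assumption A, there are $\mu,r_0>0$ such that, for all large $k$ and all $x$ with $\|x-x_k\|\le r_0$,*

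$$\|R(x)\|\ge\mu\operatorname{dist}(x,X^*),\qquad \|g(x)\|\ge\tfrac\mu2\|R(x)\|.$$

**Proof** The set $\Gamma$ of accumulation points is a compact subset of $X^*$, and $\operatorname{dist}(x_k,\Gamma)\to0$. By compactness, the first inequality holds with a single $\mu$ within some distance $2r_0$ of $\Gamma$. We may take $r_0\le\min\{1/4,\mu/(2L)\}$. For such an $x$ and a nearest zero $\bar x$,

$$\|R(x)-J(x)(x-\bar x)\|\le\tfrac L2\|x-\bar x\|^2\le\tfrac12\|R(x)\|.$$

Hence $g(x)^T(x-\bar x)\ge\frac12\|R(x)\|^2$, which gives the second inequality. □

**Lemma 2.2** *Suppose that Assumption A holds and $K$ is infinite. Then $k\in K$ and $\lambda_k=1$ for all large $k$, and $\{x_k\}$ converges Q-quadratically to a zero of $R$.*

**Proof** Let $k-1\in K$ be large, and put $\zeta=\zeta_{k-1}$. The direction $p_k$ minimizes $\|R_k+J_kp\|^2+\zeta\|p\|^2$. If $\zeta=0$, then $\|p_k\|\le\|g_k\|/\nu$. Otherwise $\beta e_k^2\le\zeta\le\beta e_k$, and comparison with the step to a nearest zero gives $\zeta\|p_k\|^2\le O(e_k^4)+\zeta\,O(e_k^2)$. In both cases $\|p_k\|=O(e_k)$.

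The vector $v=R_k+J_kp_k$ satisfies $\|v\|\le e_k$ and $J_k^Tv=-\zeta p_k=O(e_k^2)$. Therefore

$$g(x_k+p_k)=(J_k+O(e_k))^T(v+O(e_k^2))=O(e_k^2),$$

and Lemma 2.1 gives $\|R(x_k+p_k)\|=O(e_k^2)$. Moreover,

$$-g_k^Tp_k=R_k^TJ_kB_k^{-1}J_k^TR_k\le e_k^2.$$

Since $\sigma<1/2$, the unit step is accepted. Thus $e_{k+1}=O(e_k^2)$ and $k\in K$.

By induction, these conclusions hold for all large $k$. As $\|s_k\|=O(e_k)$, the iterates converge to a zero $x^*$, and

$$\|x_{k+1}-x^*\|=O(e_{k+1})=O(e_k^2)=O(\|x_k-x^*\|^2).\qquad\square$$

It remains to study runs for which $K$ is finite. *In Lemmas 2.3, 2.4, 3.1 and 3.2, we suppose that Assumption A holds, that $\alpha\le1$, and that $K$ is finite.* After discarding finitely many iterations, we may assume that $K$ is empty and that

$$(1-\epsilon)e_k^2\le e_{k+1}^2\le e_k^2\le1,\qquad \|g_k\|\asymp e_k. \tag{2.3}$$

We use the notation

$$\eta_k=y_k^Ts_k,\qquad h_k=-g_k^Tp_k,\qquad d_k=-g_k^Ts_k=\lambda_kh_k,$$

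$$b_k=\frac{e_k^2}{h_k},\qquad w_k=\frac{\eta_ke_k^2}{d_k^2},\qquad q_k=\frac{w_k}{b_k}=\frac{\eta_k}{s_k^TB_ks_k},\qquad v_k=b_kp_k=\frac{e_k^2}{d_k}s_k.$$

Thus $g_k^Tv_k=-e_k^2$, and (2.2) gives

$$B_{k+1}=B_k-\frac{g_kg_k^T}{h_k}+\frac{y_ky_k^T}{\eta_k},\qquad \det B_{k+1}=q_k\det B_k. \tag{2.4}$$

The matrix $B_k-g_kg_k^T/h_k$ is positive semidefinite and annihilates $p_k$. Also, since $g_k=J_k^TR_k$,

$$g_kg_k^T/h_k\preceq b_kJ_k^TJ_k. \tag{2.5}$$

**Lemma 2.3** *We have*

$$t_k\asymp e_k^\alpha,\qquad y_k=J_{k+1}^TJ_{k+1}s_k+t_ks_k+O(e_k\|s_k\|), \tag{2.6}$$

$$\|J_{k+1}s_k\|^2+t_k\|s_k\|^2=O(\eta_k),\qquad \|s_k\|^2/t_k=O(w_ke_k^{2-2\alpha}). \tag{2.7}$$

*There are constants $c_1,C_1>0$ such that $w_k\ge c_1$ for all $k$ and, for all $N\ge1$,*

$$\sum_{k<N}b_k\le C_1N,\qquad \sum_{k<N}\ln q_k\le n\ln N+C_1,\qquad \sum_{k<N}\ln(1+w_k)\le C_1N. \tag{2.8}$$

**Proof** By (1.3), $\|\hat y_k-J_{k+1}^TJ_{k+1}s_k\|\le Le_k\|s_k\|$. The maximum in (1.4) is therefore at most $Le_k\le Le_k^\alpha$, and (2.6) follows.

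The identity

$$\eta_k=\max\{\hat y_k^Ts_k,0\}+C\|g_{k+1}\|^\alpha\|s_k\|^2$$

gives $t_k\|s_k\|^2=O(\eta_k)$ and $\|J_{k+1}s_k\|^2\le\eta_k+Le_k\|s_k\|^2=O(\eta_k)$. By (2.1), $d_k\le e_k^2/(2\sigma)$, so $\eta_k=O(w_ke_k^2)$. This proves (2.7).

If $w_k\le A$, then (2.7) gives $\|s_k\|^2=O(At_k)$, and hence

$$\|J_ks_k\|\le\|J_{k+1}s_k\|+L\|s_k\|^2=O_A(\sqrt{\eta_k}), \tag{2.9}$$

where the subscript indicates dependence of the constant on $A$. Take $A=1$ and use $d_k\le e_k\|J_ks_k\|$. This shows that $w_k$ is bounded away from zero.

By (2.6) and (2.7), $\|y_k\|^2=O(\eta_k)$. Taking traces in (2.4), we obtain

$$\operatorname{tr}B_N+\sum_{k<N}\|g_k\|^2/h_k=O(N).$$

Together with (2.3) and $\det B_N\le(\operatorname{tr}B_N)^n$, this gives the first two bounds in (2.8). The third follows from

$$\ln(1+w_k)\le\ln(1+1/c_1)+\ln q_k+b_k.\qquad\square$$

For $A\ge2$, call an index $k$ *$A$-regular* if $b_k\le A$ and $w_k\le A$. By (2.8),

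$$\#\{k<N\mid k\text{ is not $A$-regular}\}\le 2C_1N/\ln A. \tag{2.10}$$

**Lemma 2.4** *For each $A\ge2$ there is $\theta_A\in(0,1)$ such that $e_{k+1}\le\theta_Ae_k$ for all large $A$-regular $k$. Consequently, $e_k=O(\theta^k)$ for some $\theta\in(0,1)$.*

**Proof** Let $k$ be large and $A$-regular. Rescaling (2.9) and (2.7) gives

$$\|J_kv_k\|^2=O_A(e_k^2),\qquad \|v_k\|^2=O_A(e_k^2/t_k)=O_A(e_k).$$

For $\tau\in[0,1]$ we thus have $R(x_k+\tau v_k)=R_k+\tau J_kv_k+O_A(\tau^2e_k)$, and so

$$f(x_k+\tau v_k)=f_k-\tau e_k^2+O_A(\tau^2e_k^2).$$

Hence there is $\tau_A>0$ such that the step $\tau v_k$ satisfies the Armijo condition whenever $0<\tau\le\tau_A$.

Step 2 tries the values $\tau=\rho^j/b_k$, the first of which is at least $1/A$. The accepted value is therefore at least $\min\{1/A,\rho\tau_A\}$, and it satisfies $e_{k+1}^2\le(1-2\sigma\tau)e_k^2$. This proves the first assertion. For the second, choose $A$ so that the right side of (2.10) is at most $N/2$. □

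Lemmas 2.2 and 2.4 give the following theorem.

**Theorem 2.1** *If Assumption A holds and $0<\alpha\le1$, then $\|R(x_k)\|$ converges to zero at least R-linearly.*

## 3. The Switching Test and Quadratic Convergence

In this section we take $\alpha<1$ and show that $K$ cannot be finite. Note that now $e_k=o(t_k)$. Call an index $k\ge1$ *transversal* if

$$\|s_k\|^2\le t_k/k\qquad\text{and}\qquad t_k\|s_k\|^2\le\eta_k/k. \tag{3.1}$$

At such an index the Jacobian changes little, and the shift contributes little to $\eta_k$.

The proof of the next lemma shows that steps violating the second inequality are nearly orthogonal to each other when their shifts have very different sizes. The dimension then limits their number.

**Lemma 3.1** *The number of nontransversal indices $k<N$ is $o(N)$.*

**Proof** It suffices to count the nontransversal indices in $[N,2N)$. Divide this range into blocks of $\lfloor\sqrt N\rfloor$ consecutive indices, the last possibly shorter. By (2.8), only $O(N^{1/4})$ of its indices satisfy $\ln(1+w_k)>N^{3/4}$. We discard the blocks containing them, which removes $O(N^{3/4})$ indices.

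Let $\mathcal I$ be a remaining block, and let $\underline t=\min_{k\in\mathcal I}t_k$. By (2.3) and (2.6), $t_k/\underline t\le\exp(O(\sqrt N))$ on $\mathcal I$. By (2.6), (2.7) and Lemma 2.4, both $\|s_k\|^2/\underline t$ and $e_k/\underline t$ are then at most $\exp(-cN)$ on $\mathcal I$, for some $c>0$ and all large $N$. Thus, for large $N$,

$$\sum_{k\in\mathcal I}\|s_k\|\le\sqrt{\underline t/(2N)},\qquad \max_{k\in\mathcal I}e_k\le\underline t. \tag{3.2}$$

In particular, the first inequality in (3.1) holds throughout $\mathcal I$. From (3.2) and (2.7) we also get, for $i,k\in\mathcal I$,

$$\max\{\|J_is_k\|,\|J_{i+1}s_k\|\}\le\|J_{k+1}s_k\|+L\sqrt{\underline t}\,\|s_k\|=O(\sqrt{\eta_k}). \tag{3.3}$$

Let $j<k$ belong to $\mathcal I$. By (2.4) and (2.5),

$$\frac{y_jy_j^T}{\eta_j}\preceq B_{j+1}\preceq B_{k+1}+\sum_{i=j+1}^kb_iJ_i^TJ_i.$$

Evaluate these quadratic forms at $s_k$. Using $s_k^TB_{k+1}s_k=\eta_k$, (3.3) and (2.8), we obtain

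$$|y_j^Ts_k|=O\big(\sqrt{N\eta_j\eta_k}\big).$$

On the other hand, (2.6), (2.7), (3.2) and (3.3) give

$$y_j^Ts_k=t_js_j^Ts_k+O\big(\sqrt{\eta_j\eta_k}\big).$$

Every nontransversal $i\in\mathcal I$ satisfies $\eta_i\le2Nt_i\|s_i\|^2$. Hence, if $j$ and $k$ are both nontransversal,

$$\frac{|s_j^Ts_k|}{\|s_j\|\|s_k\|}=O\Big(N^{3/2}\sqrt{t_k/t_j}\Big). \tag{3.4}$$

Now fix $A\ge2$, and choose an integer $P=O_A(\ln N)$ with $\theta_A^{\alpha P}\le N^{-4}$. List the $A$-regular nontransversal indices of $\mathcal I$ in increasing order, and select every $P$th one. For selected indices $j<k$, Lemma 2.4 and (2.6) give $t_k/t_j=O(N^{-4})$. The left side of (3.4) is then less than $1/n$ for large $N$.

At most $n$ indices can be selected. Otherwise $n+1$ unit vectors in $\mathbb R^n$ would have a strictly diagonally dominant, and hence nonsingular, Gram matrix. So the list has at most $(n+1)P$ members.

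Summing over the blocks and using (2.10), we find that the number of nontransversal indices in $[N,2N)$ is at most

$$O(N^{3/4})+O_A(\sqrt N\ln N)+4C_1N/\ln A.$$

Divide by $N$, let $N\to\infty$, and then let $A\to\infty$. □

On a window of transversal indices, the updates are close to BFGS updates for a fixed quadratic function. The next lemma shows that each pair of consecutive regular steps in such a window lowers a potential by a fixed amount.

**Lemma 3.2** *For each $A\ge2$ there is $c_A>0$ with the following property. Fix an integer $W\ge2$. Suppose that all indices in $\mathcal I=\{j,\dots,j+W-1\}$ are transversal. Let $P(\mathcal I)$ be the number of $k$ such that $k$ and $k+1$ are $A$-regular members of $\mathcal I$. If $j$ is large enough, depending on $A$ and $W$, then*

$$c_AP(\mathcal I)\le n\ln\Big(1+2\sum_{k\in\mathcal I}b_k\Big)+\frac12\sum_{k\in\mathcal I}\ln q_k+1. \tag{3.5}$$

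**Proof** Put $M=J_j^TJ_j+t_jI$ and $\|v\|_M^2=v^TMv$. In this proof, $o(\cdot)$ refers to $j\to\infty$ with $A$ and $W$ fixed.

For $k\in\mathcal I$, (2.3) and (2.6) give $t_k\asymp t_j$ and $e_k=o(t_j)$. By (3.1), $\|s_k\|=o(\sqrt{t_j})$ and $t_j\|s_k\|^2=o(\eta_k)$. Consequently, uniformly in $v\in\mathbb R^n$ and $j\le i\le j+W$,

$$\|(J_i-J_j)v\|=o(1)\|v\|_M,\qquad t_j\|v\|\|s_k\|=o(1)\|v\|_M\sqrt{\eta_k}. \tag{3.6}$$

We also have $\|s_k\|^2=o(\sqrt{\eta_k})$ and, by (2.7), $\|s_k\|_M=O(\sqrt{\eta_k})$. Insert these estimates into (2.6) and into

$$g_{k+1}-g_k=J_{k+1}^T\big(J_{k+1}s_k+O(\|s_k\|^2)\big)+O(e_k\|s_k\|).$$

The result is

$$v^Ty_k=v^TMs_k+o(1)\|v\|_M\sqrt{\eta_k}, \tag{3.7}$$

$$v^T(g_{k+1}-g_k)=v^TMs_k+o(1)\|v\|_M\sqrt{\eta_k}. \tag{3.8}$$

Taking $v=s_k$ in (3.7) gives $\|s_k\|_M^2=(1+o(1))\eta_k$. Therefore

$$y_k^TM^{-1}y_k\le(1+o(1))\eta_k,\quad \|p_k\|_M^2=(1+o(1))q_kh_k,\quad \|v_k\|_M^2=(1+o(1))w_ke_k^2. \tag{3.9}$$

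Define

$$X_k=B_k-\frac{g_kg_k^T}{h_k}+M,\qquad \xi_k=\frac{g_k^TX_k^{-1}g_k}{h_k},\qquad D_k=\ln\frac{\det(B_k+M)}{\det(B_{k+1}+M)}+\frac12\ln q_k.$$

Then $M\preceq X_k\preceq B_{k+1}+M$ and $X_kp_k=Mp_k$. Both $B_k+M$ and $B_{k+1}+M$ are rank one modifications of $X_k$. Hence (3.9) gives

$$D_k=\ln\frac{\sqrt{q_k}\,(1+\xi_k)}{1+y_k^TX_k^{-1}y_k/\eta_k}\ge\ln\frac{\sqrt{q_k}\,(1+\xi_k)}2-o(1). \tag{3.10}$$

By the Cauchy-Schwarz inequality, $\xi_k\ge h_k/\|p_k\|_M^2=(1+o(1))/q_k$. Thus every $k\in\mathcal I$ satisfies

$$D_k\ge\ln\frac{q_k^{1/2}+q_k^{-1/2}}2-o(1)\ge-o(1). \tag{3.11}$$

We next improve this bound when $k$ and $k+1$ are $A$-regular members of $\mathcal I$ and $|q_k-1|\le1/2-\sigma$. In that case $c_1/2\le b_k\le A$, so $h_k\asymp e_k^2$. By (3.9), $\|p_k\|^2=O(e_k^2/t_j)=o(e_k)$. Hence, by (3.6) and (3.9),

$$f(x_k+p_k)=f_k-h_k+\tfrac12\|J_kp_k\|^2+o(e_k^2)\le f_k-\big(1-q_k/2-o(1)\big)h_k.$$

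Since $1-q_k/2\ge1/4+\sigma/2>\sigma$, the unit step is accepted. So $s_k=p_k$ and $\eta_k=q_kh_k$.

Put $v=v_{k+1}$. From (3.8) and (3.9),

$$v^T(g_k+Mp_k)=-e_{k+1}^2+o(h_k),\qquad v^TX_kv\le b_{k+1}e_{k+1}^2+\|v\|_M^2\le3Ae_{k+1}^2.$$

Apply the inequality $g_k^TX_k^{-1}g_k\ge-2g_k^Tu-u^TX_ku$ with $u=p_k+v/(3A)$. It yields

$$h_k\xi_k\ge2h_k-\|p_k\|_M^2+\frac{e_{k+1}^2}{3A}-o(h_k).$$

Because the test (1.2) fails, $e_{k+1}^2\ge(1-\epsilon)b_kh_k$. Thus

$$\xi_k\ge2-q_k+a-o(1),\qquad a=\frac{(1-\epsilon)c_1}{6A},$$

and (3.10) becomes

$$D_k\ge\ln\frac{\sqrt{q_k}\,(3-q_k+a)}2-o(1). \tag{3.12}$$

The logarithm in (3.12) has a positive lower bound on a small neighborhood of $q_k=1$. The logarithm in (3.11) has a positive lower bound outside that neighborhood. So there is $c_A>0$, independent of $W$, such that $D_k\ge c_A-o(1)$ for every $k$ counted by $P(\mathcal I)$. Using (3.11) for the other indices and summing, we obtain

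$$c_AP(\mathcal I)-o(1)\le\ln\frac{\det(B_j+M)}{\det(B_{j+W}+M)}+\frac12\sum_{k\in\mathcal I}\ln q_k.$$

Finally, (3.6) gives $J_k^TJ_k\preceq2M$ for $k\in\mathcal I$. By (2.4) and (2.5),

$$B_j+M\preceq\Big(1+2\sum_{k\in\mathcal I}b_k\Big)(B_{j+W}+M).$$

This proves (3.5). □

We can now prove the main result.

**Theorem 3.1** *Suppose that Assumption A holds and $0<\alpha<1$. Then (1.2) holds and $\lambda_k=1$ for all large $k$, and $\{x_k\}$ converges Q-quadratically to a zero of $R$.*

**Proof** By Lemma 2.2, it is enough to show that $K$ is infinite. Suppose that it is finite.

Choose $A$ so that the right side of (2.10) is at most $N/8$. Fix $W\ge4$, and let $N\to\infty$ through multiples of $W$. Divide $\{0,\dots,N-1\}$ into $N/W$ windows of length $W$. Let $E$ be the union of the windows to which Lemma 3.2 does not apply. By Lemma 3.1, $|E|=o(N)$. We sum (3.5) over the other windows.

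An index that is not $A$-regular belongs to at most two consecutive pairs. Hence

$$\sum_{\mathcal I}P(\mathcal I)\ge N-\frac NW-|E|-\frac N4\ge\frac N2-o(N).$$

By (2.8) and the concavity of the logarithm,

$$\sum_{\mathcal I}\ln\Big(1+2\sum_{k\in\mathcal I}b_k\Big)\le\frac NW\ln(1+2C_1W).$$

Since $1/q_k\le b_k/c_1$, the same two facts give

$$\sum_{k<N,\ k\notin E}\ln q_k\le n\ln N+C_1+|E|\ln\frac{C_1N}{c_1|E|}=o(N),$$

where the last logarithmic term is read as zero if $E$ is empty.

Dividing the summed inequality by $N$ and passing to the limit, we get

$$\frac{c_A}2\le\frac{n\ln(1+2C_1W)+1}{W}.$$

As $c_A$ does not depend on $W$, this is false for large $W$. Therefore $K$ is infinite. □

For systems with full row rank, no hypothesis on the iterates is needed.

**Corollary 3.1** *Suppose that $R$ is twice continuously differentiable, $\Omega$ is bounded, and $J$ has rank $m$ on $\Omega$. If $0<\alpha<1$, then Algorithm 1 either reaches a zero of $R$ or converges Q-quadratically to one.*

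**Proof** Every stationary point in $\Omega$ is a zero, and it satisfies (1.5) by the inverse function theorem. Consider an infinite run. If $K$ is infinite, then $f_k\to0$ by (1.2).

If $K$ is finite, a tail of the run uses only the update (2.2). Theorem 2.1 of [13] applies to this tail. It states that $\liminf\|g_k\|=0$ for twice continuously differentiable residuals with a bounded level set on which $J$ is Lipschitz continuous. Hence $f_k\to0$ again. In both cases Theorem 3.1 applies. □

## 4. Examples of Slow Convergence

We now show that Theorem 3.1 fails for every $\alpha\ge1$, and that Theorem 2.1 fails for every $\alpha>1$.

**Theorem 4.1** *Let $\alpha\ge1$, and let the other constants in Step 0 be arbitrary. There are a map $R:\mathbb R^6\to\mathbb R^3$ with locally Lipschitz continuous Jacobian, a starting point and a positive definite starting matrix with the following properties.*

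*(1) The level sets of $f$ are bounded, $R(0)=0$, $J(0)$ has rank $3$, and $x_k\to0$. In particular, Assumption A holds.*

*(2) At every iteration, the test (1.2) fails, $\lambda_k=1$, $g_{k+1}^Ts_k=0$ and $\hat y_k^Ts_k>0$.*

*(3) If $\alpha=1$, then $\|R_{k+1}\|/\|R_k\|=\theta$ for all $k$, where $\theta\in(\sqrt{1-\epsilon},1)$ may be prescribed.*

*(4) If $\alpha>1$, then $\|R_{k+1}\|/\|R_k\|\to1$ and $R\in C^2$. If $\alpha\ge2$, then $R\in C^\infty$.*

**Proof** We first construct a BFGS sequence. We then choose residuals and Jacobians that generate it, and finally interpolate them. The iterations are numbered from a sufficiently large index $k_0$.

*The sequence.* Set

$$e_k=\theta^k,\qquad \ell_k=\ell\, e_k^{1/2}\qquad\text{if }\alpha=1,$$

$$e_k=\exp(-\sqrt k),\qquad \ell_k=k^{-2}e_k^{1-\bar\alpha/2}\qquad\text{if }\alpha>1.$$

Here $\bar\alpha=\min\{\alpha,2\}$, and $\ell>0$ is a small constant to be chosen below. In both cases $\{\ell_k\}$ is decreasing and summable. Put

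$$\delta_k=1-e_{k+1}^2/e_k^2,\qquad a_k=e_k/\ell_k.$$

Then $\delta_k=1-\theta^2$ in the first case and $\delta_k\sim k^{-1/2}$ in the second. In both cases, for large $k$,

$$\delta_k<\epsilon,\qquad a_k\to0,\qquad a_k-a_{k+1}\asymp\delta_ka_k,\qquad \sum_{j\ge k}e_j=O(e_k/\delta_k).$$

Consecutive terms of each of the sequences $e_k,\ell_k,\delta_k,a_k$ are comparable. It follows that

$$\omega_k=\sum_{i\ge0}\delta_{k+3i}a_{k+3i}$$

satisfies $\omega_k=O(a_k)$ and $\omega_k-\omega_{k+3}=\delta_ka_k$.

Write $x=(z,u)\in\mathbb R^3\times\mathbb R^3$. Let $\mathbf i_k$ be the coordinate vector of $\mathbb R^3$ with index $k$ modulo $3$. Define

$$\bar g_k=(\mathbf i_k,\ \omega_k\mathbf i_k),\qquad s_k=\ell_k(\omega_{k+3}\mathbf i_k,\ -\mathbf i_k),\qquad x_k=(z_k,u_k)=-\sum_{j\ge k}s_j.$$

With $\kappa_k=\ell_ka_{k+3}\delta_{k+3}/\delta_{k+6}\asymp e_k$, we have

$$\bar g_k^Ts_k=-\delta_ke_k,\qquad \bar g_j^Ts_k=0\quad(k<j<k+6),\qquad \bar g_{k+6}^Ts_k=\delta_{k+6}\kappa_k. \tag{4.1}$$

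Following the representation in [9], set

$$g_k=e_k\bar g_k,\qquad y_k=\kappa_k\bar g_{k+6},\qquad B_k=\sum_{j=k}^{k+5}\frac{\bar g_j\bar g_j^T}{\delta_j}.$$

The matrix $B_k$ is positive definite because $\omega_j\ne\omega_{j+3}$. By (4.1), $B_ks_k=-g_k$ and

$$\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}=\frac{\bar g_k\bar g_k^T}{\delta_k},\qquad \frac{y_ky_k^T}{y_k^Ts_k}=\frac{\bar g_{k+6}\bar g_{k+6}^T}{\delta_{k+6}}.$$

So the matrices $B_k$ satisfy (2.2).

Define $t_k=C\|g_{k+1}\|^\alpha$ and $\hat y_k=y_k-t_ks_k$. We claim that, for large $k$,

$$t_k\|s_k\|^2<y_k^Ts_k=\delta_{k+6}\kappa_k^2. \tag{4.2}$$

If $\alpha=1$, the two sides are $(C\theta\ell^2+o(1))e_k^2$ and $(1-\theta^2)\theta^3e_k^2$, so it suffices to take $\ell$ small. If $\alpha>1$, the left side is $O(k^{-4}e_k^2)$, while the right side is comparable to $k^{-1/2}e_k^2$. This proves (4.2). Hence $0<\hat y_k^Ts_k<\kappa_k^2$, and $t_k$ agrees with (1.4).

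*The residuals and Jacobians.* Put

$$\tau_k=\frac{\hat y_k^Ts_k-\kappa_k^2}{e_{k+1}\ell_k},\qquad P_k=(\mathbf i_{k+1},\ \tau_k\mathbf i_k),\qquad Q_{k+1}=\frac{\hat y_k-g_{k+1}+e_{k+1}P_k}{\kappa_k},$$

$$R_k=e_k\mathbf i_k,\qquad J_k=\mathbf i_k\bar g_k^T+\mathbf i_{k+1}P_k^T+\mathbf i_{k+2}Q_k^T.$$

Then $J_k^TR_k=g_k$ and $J_k^TR_{k+1}=e_{k+1}P_k$. We have $\bar g_{k+1}^Ts_k=P_{k+1}^Ts_k=0$, and the choice of $\tau_k$ gives $Q_{k+1}^Ts_k=\kappa_k$. Consequently,

$$J_{k+1}^TJ_{k+1}s_k+(J_{k+1}-J_k)^TR_{k+1}=\kappa_kQ_{k+1}+g_{k+1}-e_{k+1}P_k=\hat y_k, \tag{4.3}$$

as (1.3) requires. Moreover, with $f_k=e_k^2/2$,

$$f_k-f_{k+1}=\delta_kf_k=-\tfrac12g_k^Ts_k.$$

The unit step therefore satisfies (2.1), and (1.2) fails. Thus, for any map with values $R_k$ and Jacobians $J_k$ at the points $x_k$, Algorithm 1 started from $(x_{k_0},B_{k_0})$ generates this sequence. This gives (2) and the rates in (3) and (4).

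*The interpolation.* We have $\tau_k=O(a_k)$. By (4.2), also $t_k\|s_k\|/\kappa_k\le\kappa_k/\|s_k\|=O(a_k)$. Hence

$$Q_{k+1}=\bar g_{k+6}-\frac{t_ks_k}{\kappa_k}+\frac{e_{k+1}}{\kappa_k}(P_k-\bar g_{k+1})=(\mathbf i_k,0)+O(a_k).$$

With the $3\times6$ matrix $J_*=(I,\,0)$, it follows that

$$J_k-J_*=O(a_k),\qquad R_k-z_k=O\Big(\sum_{j\ge k}e_j\Big)=O(e_k/\delta_k). \tag{4.4}$$

Since $u_k=\sum_{j\ge k}\ell_j\mathbf i_j$, we have $\|x_k\|\ge\ell_k$ and $\|x_k-x_j\|\ge\ell_k$ for $j>k$. The closed balls $U_k$ with center $x_k$ and radius $\ell_k/3$ are therefore disjoint. They accumulate only at the origin, and $\|x\|\ge2\ell_k/3$ on $U_k$.

Let $\chi$ be a $C^\infty$ function supported in the unit ball and equal to $1$ near the origin. Define

$$\phi(x)=\sum_{k\ge k_0}\chi\Big(\frac{3(x-x_k)}{\ell_k}\Big)\big[R_k-z_k+(J_k-J_*)(x-x_k)\big].$$

This map is $C^\infty$ away from the origin. By (4.4), for each fixed $i\ge0$,

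$$\sup_{U_k}\|D^i\phi\|=O\Big(\frac{e_k}{\delta_k\ell_k^i}\Big). \tag{4.5}$$

If $e_k/(\delta_k\ell_k^r)\to0$ for an integer $r$, then $D^i\phi(x)=o(\|x\|^{r-i})$ as $x\to0$, for $0\le i\le r$. In that case $\phi\in C^r$, and its derivatives up to order $r$ vanish at the origin.

For $\alpha=1$ this applies with $r=1$. By (4.5), $D^2\phi$ is also bounded off the origin, so $D\phi$ is Lipschitz continuous. For $\alpha>1$,

$$\frac{e_k}{\delta_k\ell_k^r}\asymp k^{2r+1/2}e_k^{\,1-r(1-\bar\alpha/2)}.$$

This tends to zero for $r=2$, and for every $r$ if $\alpha\ge2$.

Finally, choose a $C^\infty$ function $\psi$ that vanishes on a ball about the origin containing all $U_k$, and equals $\|x\|^2$ outside a larger ball. Set

$$R(x)=z+\phi(x)+\psi(x)\mathbf i_0.$$

Then $R(x_k)=R_k$, $J(x_k)=J_k$, $R(0)=0$ and $J(0)=J_*$. Also $\|R(x)\|\to\infty$ as $\|x\|\to\infty$. The map $x\mapsto(R(x),u)$ is a local $C^1$ diffeomorphism at the origin, which gives (1.5) there. This proves (1) and the smoothness assertions. □

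**Remark** With nine residuals, the starting matrix in Theorem 4.1 can be the Gauss-Newton matrix. At $k=k_0$, replace $P_k$ and $Q_k$ by zero, and replace $Q_{k+1}$ by $(\hat y_k-g_{k+1})/(\hat y_k^Ts_k)^{1/2}$. The left side of (4.3) still equals $\hat y_k$, and later iterations are unaffected. Now $B_k-J_k^TJ_k=B_k-\bar g_k\bar g_k^T$ is positive semidefinite, so it equals $F^TF$ for some $6\times6$ matrix $F$. Append the six residuals $\chi(3(x-x_k)/\ell_k)F(x-x_k)$. They leave the run unchanged and make $B_{k_0}=J_{k_0}^TJ_{k_0}$.

The examples are specially constructed, and we make no claim about how often such runs occur. We have not settled whether the example for $\alpha=1$ can be made twice continuously differentiable, or whether analytic examples exist. For locally Lipschitz continuous Jacobians, Theorems 3.1 and 4.1 show that Assumption A guarantees quadratic convergence if and only if $\alpha<1$. Since the theorems of [13] allow every $\alpha>0$, this choice retains their conclusions for nonzero residual problems.
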